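\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\begin{document}
\title{A Short Proof of the Rahmati--Duman Bounds for Noisy Channels with Synchronization Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary memoryless channel with synchronization errors, with positive and finite mean output lengths, followed by an independent memoryless channel which either is symmetric with $q$ outputs or adds white Gaussian noise (AWGN). Rahmati and Duman bounded the capacity of such a cascade from below by the capacity of its first stage minus an explicit penalty. We give a short proof of all of their bounds. The information lost in the second stage is at most the conditional entropy of its input given its output, and one use of Gibbs' inequality bounds this entropy for every input distribution. The stated penalties then follow from Jensen's inequality for a single noise symbol. The proof needs no estimate of an output entropy and no counting of sequences, and it treats odd and even $q$ together. It also shows that the penalty per received symbol can be replaced by one minus the capacity of the second stage.
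\end{abstract}

\section{Introduction}
A receiver which suffers from insertions and deletions usually observes the remaining symbols in noise as well. Capacity bounds are hard to obtain even for synchronization errors alone, so it is useful to be able to carry them over to the noisy case. Rahmati and Duman~\cite{RD} showed how to do this for a binary synchronization error channel followed by a binary input symmetric $q$-ary output channel (BSQC) or a binary input AWGN (BI-AWGN) channel. Their results have the form
\begin{equation}\label{eq:form}
C\ \geq\ C_s-r\,\gamma,
\end{equation}
where $C$ is the capacity of the cascade, $C_s$ is the capacity of the first stage, $r$ is the mean number of received symbols per transmitted bit under capacity approaching inputs, and $\gamma$ depends only on the second stage.

Our aim is a simpler proof of these results, namely the BSQC bound~\cite[Theorems~1--4]{RD} and the two AWGN bounds~\cite[Theorems~5 and~6]{RD}, with the same constants. As in~\cite{RD}, the first stage is any binary channel covered by Dobrushin's coding theorem~\cite{Dob}. We use that theorem only to express capacity through mutual information, and we use no result of~\cite{RD}.

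We first recall the related work; a survey is given in~\cite[Section~6]{CR}. Gallager~\cite{Gal} obtained an achievable rate for insertions, deletions and substitutions. Diggavi and Grossglauser~\cite{DG} treated a deletion channel followed by a discrete memoryless channel, and Fertonani, Duman and Erden~\cite{FDE} computed bounds by means of side information. To describe the proof in~\cite{RD}, let $\bX\to\bY\to\bZ$ denote the cascade. That proof compares $H(\bZ|\bX)$ with $H(\bY|\bX)$ and, separately, $H(\bZ)$ with $H(\bY)$. The latter comparison leads to a double sum over sequences, which is evaluated by multinomial counting, once for each parity of $q$. The AWGN bounds are obtained by evaluating the $q$-ary formula along two different families of quantizers, and the coding theorem is argued to extend to continuous outputs.

The closest argument to ours is that of Aghajan and Duman~\cite[Section~III]{AD}, for a repetition channel followed by a binary symmetric channel (BSC). They start from
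\begin{equation}\label{eq:chain}
I(\bX;\bZ)\geq I(\bX;\bY)-H(\bY|\bZ),
\end{equation}
write $H(\bY|\bZ)=H(\bZ|\bY)+H(\bY)-H(\bZ)$, and use the fact that a BSC does not decrease entropy. They then improve the BSC bound for Markov inputs with Mrs.~Gerber's lemma, an improvement which our results do not contain. For larger alphabets this route requires a quantitative lower bound on $H(\bZ)-H(\bY)$, which is the step that takes the counting in~\cite{RD}. A related ``zero-noise'' lower bound is used by McBain and Viterbo~\cite{MV} for geometric duplications with AWGN.

We also start from~\eqref{eq:chain}, but we bound $H(\bY|\bZ)$ directly, so that $H(\bY)$ and $H(\bZ)$ never appear. We replace the unknown law of $\bY$ given $\bZ$ by a product law. Because the second stage is symmetric, the resulting bound depends on the input only through the mean output length. The tools are standard: inequalities of the type~\eqref{eq:chain} are common in side information arguments~\cite{FD}, the replacement is the auxiliary backward channel bound~\cite{ALV}, and the description of a symmetric channel by multiplicative noise is textbook material~\cite{RU}. Our contribution is to show that together they give all the bounds of~\cite{RD} in a few lines.

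Section~\ref{sec:model} sets up the channel models, and Section~\ref{sec:entropy} proves the one lemma that we need. Sections~\ref{sec:bsqc} and~\ref{sec:awgn} deduce the BSQC and AWGN bounds. Section~\ref{sec:num} gives numerical examples, and Section~\ref{sec:conc} concludes.

\section{Channel Models}\label{sec:model}
Bits take the values $\pm1$, and logarithms are to base~2. A memoryless channel with synchronization errors replaces each input bit, independently of the others, by a random and possibly empty string whose law depends on that bit. The receiver sees only the concatenation of these strings. Throughout, we assume Dobrushin's condition that the mean length of the string is positive and finite for each input value. For a finite output alphabet, his theorem (\cite{Dob}; see also \cite[Theorem~3]{CR}) states that the capacity is
\begin{equation}\label{eq:dob}
\lim_{n\to\infty}\frac1n\max_{P(\bX)}I(\bX;\text{output}),
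\end{equation}
where $\bX$ is the input sequence of length $n$.

The first stage of our cascade is such a channel, with binary output $\bY=(Y_1,\dots,Y_M)$ of random length $M$ and with capacity $C_s$. Fix any sequence of input distributions for which $I(\bX;\bY)/n\to C_s$, and along it define
\begin{equation}\label{eq:r}
r=\liminf_{n\to\infty}\frac{E\{M\}}{n}.
\end{equation}
This is the parameter $r$ of~\cite{RD}, except that we do not need the limit to exist. If the two input values have the same mean output length, then $r$ is that length for any choice of inputs. For example, $r=1-p_d+p_i$ in Gallager's model, where a bit is deleted with probability $p_d$ and replaced by two random bits with probability $p_i$.

The second stage produces $\bZ=(Z_1,\dots,Z_M)$ with
\begin{equation}\label{eq:mult}
Z_i=Y_iN_i,
\end{equation}
where $N_1,N_2,\dots$ are i.i.d.\ copies of a real random variable $N$, independent of $(\bX,\bY)$. Both models of~\cite{RD} have this form.

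\subsection{BSQC with Synchronization Errors}
The output alphabet consists of the integers $k$ with $|k|\leq\lfloor q/2\rfloor$, where $0$ is omitted if $q$ is even. An input $b$ gives the output $k$ with probability $p_{kb}$. This is~\eqref{eq:mult} with $P(N=k)=p_k$. For even $q$ we set $p_0=0$. We write $H(p)$ for the entropy of $N$ and $C_{Qs}$ for the capacity of the cascade.

\subsection{BI-AWGN Channel with Synchronization Errors}
Here $Z_i=Y_i+G_i$, where the $G_i$ are i.i.d.\ Gaussian with mean zero and variance $\sigma^2>0$, independent of $(\bX,\bY)$. Since $G_i$ and $-G_i$ have the same law, this is~\eqref{eq:mult} with $N$ Gaussian of mean $1$ and variance $\sigma^2$. We write $C_{As}$ for the capacity of the cascade.

\section{An Entropy Bound for Symmetric Channels with Synchronization Errors}\label{sec:entropy}
In this section $N$ takes values in a finite set $\cA=-\cA$, and $w:\cA\to[0,1]$ is any function such that
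\begin{equation}\label{eq:w}
w(z)+w(-z)=1\quad\text{for all }z\in\cA,\qquad\text{and}\qquad P(w(N)>0)=1.
\end{equation}
One may think of $w(bz)$ as the probability that the receiver assigns to the bit $b$ after seeing $z$.

\begin{lem}\label{lem:main}
For every input distribution,
\begin{equation}\label{eq:lem}
I(\bX;\bY)-I(\bX;\bZ)\ \leq\ H(\bY|\bZ)\ \leq\ E\{M\}\,E\left\{\log\frac1{w(N)}\right\}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The first inequality follows from
\[
I(\bX;\bY)\leq I(\bX;\bY,\bZ)=I(\bX;\bZ)+I(\bX;\bY|\bZ)\leq I(\bX;\bZ)+H(\bY|\bZ).
\]
Given $\bZ=\bz$ of length $m$, the sequence $\bY$ lies in $\{\pm1\}^m$. By~\eqref{eq:w}, $R(\by)=\prod_{i=1}^m w(y_iz_i)$ is a probability distribution on this set. Apply Gibbs' inequality $H(P)\leq\sum_{\by}P(\by)\log(1/R(\by))$ to the conditional law $P$ of $\bY$, and average over $\bz$. This gives
\[
H(\bY|\bZ)\leq E\left\{\sum_{i=1}^M\log\frac1{w(Y_iZ_i)}\right\}=E\{M\}\,E\left\{\log\frac1{w(N)}\right\},
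\]
because $Y_iZ_i=N_i$ and the $N_i$ are independent of $M$.
\end{IEEEproof}

\begin{prop}\label{prop:cap}
For finite $\cA$ and any $w$ satisfying~\eqref{eq:w}, the capacity of the cascade satisfies
\[
C\geq C_s-r\,E\left\{\log\frac1{w(N)}\right\}.
\]
\end{prop}
\begin{IEEEproof}
The cascade replaces each input bit independently by a string over $\cA$, with the same mean lengths as the first stage, so~\eqref{eq:dob} applies to it. Hence $C\geq\limsup_n I(\bX;\bZ)/n$ for the inputs used in~\eqref{eq:r}. Now divide~\eqref{eq:lem} by $n$ and let $n\to\infty$.
\end{IEEEproof}

\section{Achievable Rates over a BSQC with Synchronization Errors}\label{sec:bsqc}
The second bound in the following theorem is~\cite[Theorem~3]{RD} for odd $q$ and~\cite[Theorem~4]{RD} for even $q$.

\begin{thm}\label{thm:bsqc}
For a BSQC with synchronization errors as in Section~\ref{sec:model}, let $\eta=E\left\{\log\frac{p_N+p_{-N}}{p_N}\right\}$. Then
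\begin{equation}\label{eq:bsqc}
C_{Qs}\ \geq\ C_s-r\eta\ \geq\ C_s-r\left[H(p)+\log\Bigg(2p_0^2+\sum_{k=1}^{\lfloor q/2\rfloor}(p_k+p_{-k})^2\Bigg)\right].
\end{equation}
\end{thm}

We note two special cases before the proof. The case $q=4$ is~\cite[Theorem~2]{RD}. The case $q=3$ with $(p_{-1},p_0,p_1)=(p_s,p_e,1-p_s-p_e)$ gives the following, in which the second bound is~\cite[Theorem~1]{RD} and $H_b$ denotes the binary entropy function.

\begin{corol}\label{cor:ses}
If the second stage flips a bit with probability $p_s$ and erases it with probability $p_e<1$, then
\begin{align}
C_{Qs}&\geq C_s-r\left[p_e+(1-p_e)H_b\left(\frac{p_s}{1-p_e}\right)\right]\label{eq:ses1}\\
&\geq C_s-r\left[H(p_s,p_e,1-p_s-p_e)+\log\left((1-p_e)^2+2p_e^2\right)\right].\label{eq:ses2}
\end{align}
\end{corol}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bsqc}]
Take $w(k)=p_k/(p_k+p_{-k})$ in Proposition~\ref{prop:cap}, with $w(k)=1/2$ if the denominator vanishes. This gives the first bound. By Jensen's inequality,
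\begin{equation}\label{eq:jensen}
\eta=H(p)+E\{\log(p_N+p_{-N})\}\leq H(p)+\log\sum_k p_k(p_k+p_{-k}).
\end{equation}
In the last sum the term $k=0$ is $2p_0^2$, and for $k\geq1$ the terms $k$ and $-k$ add up to $(p_k+p_{-k})^2$.
\end{IEEEproof}

The proof of the BSQC bound is now complete, and we add an interpretation of $\eta$. If $B$ is a uniform bit independent of $N$, then the above $w(bz)$ equals $P(B=b\,|\,BN=z)$, so $\eta=H(B|BN)$. A uniform input achieves the capacity $C_W$ of the symmetric second stage. Therefore
\begin{equation}\label{eq:eta}
\eta=1-C_W.
\end{equation}
No smaller $\gamma$ makes~\eqref{eq:form} true for all first stages, since an error-free first stage has $C_s=r=1$ and $C=C_W$. By~\eqref{eq:jensen}, the coefficient in~\cite{RD} equals $\eta$ exactly when $p_N+p_{-N}$ is almost surely constant, as it is for the BSC.

\section{Achievable Rates over a BI-AWGN Channel with Synchronization Errors}\label{sec:awgn}
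Let $Q(\cdot)$ denote the upper tail of the standard normal distribution. The bounds with $\gamma_1$ and $\gamma_2$ below are~\cite[Theorem~5]{RD} and~\cite[Theorem~6]{RD}, respectively.

\begin{thm}\label{thm:awgn}
For a BI-AWGN channel with synchronization errors as in Section~\ref{sec:model}, let $\eta=E\{\log(1+e^{-2N/\sigma^2})\}$. Then
\[
C_{As}\ \geq\ C_s-r\eta\ \geq\ C_s-r\min\{\gamma_1,\gamma_2\},
\]
where
\begin{align*}
\gamma_1&=\log\left(\sqrt{\frac e2}\left(1+e^{-1/\sigma^2}\right)\right),\\
\gamma_2&=\log(e)\left(\frac{2e^{-1/(2\sigma^2)}}{\sqrt{2\pi}\sigma}-\frac2{\sigma^2}Q\Big(\frac1\sigma\Big)\right)
+\log\left(1+Q\Big(\frac1\sigma\Big)+e^{4/\sigma^2}Q\Big(\frac3\sigma\Big)\right).
\end{align*}
\end{thm}
\begin{IEEEproof}
Let $g_j(t)$ be $t$ rounded toward zero to the finite set $\{k/j:k\in\mathbb{Z},\ |k|\leq j^2\}$. Since $g_j$ is odd, a receiver which applies it to each symbol sees $g_j(Z_i)=Y_i\,g_j(N_i)$. A code for this finite output channel is also a code for the original one. Proposition~\ref{prop:cap} with $w(t)=1/(1+e^{-2t/\sigma^2})$ thus gives
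\[
C_{As}\geq C_s-r\,E\left\{\log\left(1+e^{-2g_j(N)/\sigma^2}\right)\right\}.
\]
The integrand lies between $0$ and $1+2|N|\log(e)/\sigma^2$, and $g_j(N)\to N$ as $j\to\infty$. By dominated convergence, $C_{As}\geq C_s-r\eta$.

It remains to bound $\eta$. The density $f(t)=e^{-(t-1)^2/(2\sigma^2)}/(\sqrt{2\pi}\sigma)$ of $N$ satisfies $f(-t)=e^{-2t/\sigma^2}f(t)$. Jensen's inequality, used as in~\eqref{eq:jensen}, gives
\begin{align*}
\eta=E\left\{\log\frac{f(N)+f(-N)}{f(N)}\right\}
&\leq\log\left(\sqrt{2\pi e}\,\sigma\right)+\log\int_{-\infty}^{\infty} f(t)\big(f(t)+f(-t)\big)\,dt\\
&=\log\left(\sqrt{2\pi e}\,\sigma\right)+\log\frac{1+e^{-1/\sigma^2}}{2\sqrt\pi\,\sigma}=\gamma_1.
\end{align*}
For $\gamma_2$, put $L=2N/\sigma^2$ and $L^-=\max\{-L,0\}$. Since $1+e^{-L}=e^{L^-}(1+e^{-|L|})$, Jensen's inequality gives
\begin{equation}\label{eq:split}
\eta\leq\log(e)\,E\{L^-\}+\log\left(1+E\{e^{-|L|}\}\right).
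\end{equation}
From the identities $-tf(t)=\sigma^2f'(t)-f(t)$ and $e^{2t/\sigma^2}f(t)=e^{4/\sigma^2}f(t-2)$, we obtain
\begin{align*}
E\{L^-\}&=\frac2{\sigma^2}\int_{-\infty}^0(-t)f(t)\,dt=2f(0)-\frac2{\sigma^2}Q\Big(\frac1\sigma\Big),\\
E\{e^{-|L|}\}&=\int_0^\infty f(-t)\,dt+e^{4/\sigma^2}\int_{-\infty}^0f(t-2)\,dt=Q\Big(\frac1\sigma\Big)+e^{4/\sigma^2}Q\Big(\frac3\sigma\Big).
\end{align*}
Hence the right side of~\eqref{eq:split} is $\gamma_2$.
\end{IEEEproof}

The quantizer serves only to keep us within the finite alphabet coding theorem, and no extension of that theorem to continuous outputs is needed. The identity~\eqref{eq:eta} holds here too, for the same reason as before. In both uses of Jensen's inequality the random variable is not constant, so $\eta<\min\{\gamma_1,\gamma_2\}$ for every $\sigma>0$.

\section{Numerical Examples}\label{sec:num}
The examples below show how much is lost in the final use of Jensen's inequality. They are not needed for the proofs. Table~\ref{tab:ses} lists the coefficient of $r$ in the two bounds of Corollary~\ref{cor:ses}. The bounds agree when there are no erasures. With rare erasures and no substitutions, the coefficient in~\eqref{eq:ses1} is several times smaller. For AWGN with $\sigma=1$, we have $\gamma_1\approx0.673$, $\gamma_2\approx0.542$ and $\eta\approx0.514$.

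\begin{table}[h]
\centering
\caption{Penalty per received symbol (in bits) for substitutions and erasures.}
\label{tab:ses}
\begin{tabular}{|c|c|c|c|}
\hline
$p_s$ & $p_e$ & Bound~\eqref{eq:ses2}, from~\cite{RD} & Bound~\eqref{eq:ses1}\\
\hline\hline
0.01 & 0    & 0.0808 & 0.0808\\ \hline
0    & 0.01 & 0.0521 & 0.0100\\ \hline
0    & 0.10 & 0.2002 & 0.1000\\ \hline
0.01 & 0.10 & 0.2794 & 0.1793\\ \hline
\end{tabular}
\end{table}

\section{Summary and Conclusions}\label{sec:conc}
We reproved the capacity lower bounds of Rahmati and Duman for a binary synchronization error channel in Dobrushin's class followed by a BSQC or a BI-AWGN channel. The chain rule and Gibbs' inequality show that the second stage costs at most $1-C_W$ bits per received symbol. Each closed form penalty in~\cite{RD} is an upper bound on this quantity, obtained by applying Jensen's inequality to one noise symbol.

\begin{thebibliography}{11}
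\bibitem{RD} M.~Rahmati and T.~M. Duman, ``Achievable rates for noisy channels with synchronization errors,'' arXiv:1203.6396, 2012.
\bibitem{Dob} R.~L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Problemy Peredachi Informatsii}, vol.~3, no.~4, pp.~18--36, 1967.
\bibitem{CR} M.~Cheraghchi and J.~Ribeiro, ``An overview of capacity results for synchronization channels,'' arXiv:1910.07199, 2019.
\bibitem{Gal} R.~G. Gallager, ``Sequential decoding for binary channels with noise and synchronization errors,'' MIT Lincoln Laboratory, Tech. Rep. 25G-2, 1961.
\bibitem{DG} S.~Diggavi and M.~Grossglauser, ``On information transmission over a finite buffer channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, 2006.
\bibitem{FDE} D.~Fertonani, T.~M. Duman, and M.~F. Erden, ``Bounds on the capacity of channels with insertions, deletions and substitutions,'' \emph{IEEE Trans. Commun.}, vol.~59, no.~1, pp.~2--6, 2011.
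\bibitem{AD} A.~Aghajan and T.~M. Duman, ``Lower bounds on deletion channel capacity in the high-deletion regime via channel composition,'' arXiv:2611.36585, 2026.
\bibitem{MV} B.~McBain and E.~Viterbo, ``Information rate decomposition for noisy nanopore channels with geometric duplication,'' arXiv:2606.06808, 2026.
\bibitem{FD} D.~Fertonani and T.~M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp.~2753--2765, 2010.
\bibitem{ALV} D.~M. Arnold, H.-A. Loeliger, P.~O. Vontobel, A.~Kav\v{c}i\'c, and W.~Zeng, ``Simulation-based computation of information rates for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\end{thebibliography}
\end{document}
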